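# Signals Recovered from Gaussian Measurements with Cones of Small Jordan Rank Are Compressible

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove a converse to compressed sensing for regularizers built from small cones. Let $f$ be a closed convex function on $\mathbb R^N$ whose epigraph is an affine image of a slice of a product of $R$ cones. Each cone is either a symmetric cone of rank at most $k$ or a closed convex cone of dimension at most $k$, where $k\ge2$. We construct from $f$ a single dictionary of $O(RN\log 2N)$ unit vectors with the following property. If $f$ recovers a signal in the unit ball to within $\varepsilon$ from $m$ Gaussian measurements, drawn independently of $f$, then the signal is within $\varepsilon$ of a combination of atoms whose coefficients have $\ell_1$-norm $O(\sqrt{mk\log (kR)})$. Basis pursuit therefore recovers it to within $5\varepsilon+\delta$ from $O(\delta^{-2}mk\log^2(kRN))$ Gaussian measurements. At constant accuracy and up to logarithmic factors, linear, second-order cone and exponential cone regularizers of polynomial size are thus no stronger than $\ell_1$-minimization. The dependence of the $\ell_1$-bound on $k$ is optimal up to logarithms, and approximate recovery cannot be replaced by exact recovery.

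**Keywords:** Euclidean Jordan algebra, convex regularizer, conic lift, Gaussian width, basis pursuit, stable recovery

## 1 Introduction

*Convex recovery* reconstructs a signal $x\in\mathbb R^N$ from $m\ll N$ linear measurements by minimizing a convex function that promotes the structure of $x$. The basic examples are the $\ell_1$-norm for sparse vectors and the nuclear norm for low-rank matrices. Recht, Fazel and Parrilo [19] asked whether this theory extends to Euclidean Jordan algebras, and which other models can be recovered by convex optimization. Kong, Sun, Tao and Xiu [14] answered the first question. They carried the restricted isometry property, the null space property and $s$-goodness over to every Euclidean Jordan algebra.

The second question has mostly been approached through examples, notably the atomic norms of [5]. There are also results on the best regularizer for a given model [13, 24]. A conic program, however, may combine many cones and any number of auxiliary variables, and it is not clear what such programs can recover. Even for linear programs, the penalty $\|\Omega u\|_1$ can need exponentially many atoms when it is rewritten as $\ell_1$-minimization over a dictionary [6].

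We consider all programs of the form

$$\min_{u\in\mathbb R^N}\ f(u)+\ell(Au-Ax). \tag{1}$$

Here $A\in\mathbb R^{m\times N}$ has independent standard Gaussian entries, and the *regularizer* $f$ is a proper closed convex function that does not depend on $A$. The *loss* is any function $\ell:\mathbb R^m\to[0,\infty]$ with $\ell(0)=0$, so equality constraints and least squares penalties are included. We assume that $f$ is described by $R$ cones of Jordan rank or dimension at most $k$ (Definition 2.2).

Our main result, Theorem 3.3, assigns to $f$ a dictionary whose size is nearly linear in the size of this description. Every signal in the unit ball that (1) recovers is compressible in this dictionary, with effective sparsity $O(mk\log(kR))$. No model for the signals and no symmetry of $f$ is assumed. For polynomially many cones of polylogarithmic rank, this characterizes the sets that can be recovered to constant accuracy, up to logarithmic factors in $m$ (Corollary 4.2). In this regime the second question of [19] has a definite answer: every recoverable model is an approximately sparse one.

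The key step is geometric. Theorem 3.1 places any bounded set with such a description inside a polytope that has few vertices, and whose radius is controlled by the Gaussian width of the set. Talagrand's convex hull theorem [22] gives an inclusion of a similar kind for arbitrary sets, but it does not bound the number of vertices.

The closest earlier work is by Fawzi [8] and by Song and Parrilo [20]. They bound from below the size of polyhedral and block-semidefinite approximations of the semidefinite cone, including approximations in Gaussian width. From them we take the idea of correlating a slack factorization [10, 26] with a random objective. They use it to rule out descriptions of one particular set, whereas we use it to construct a dictionary for an arbitrary set. For polytopes, this averaging resembles the use of the Rademacher projection in Banach space theory [18]. To our knowledge, Theorems 3.1 and 3.3 are new, the latter even for linear programs.

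Section 2 collects background material and proves an entropy inequality on Euclidean Jordan algebras. Section 3 constructs the dictionary. Section 4 deduces stable recovery by basis pursuit and shows that two restrictions in our results are necessary. Section 5 lists what remains open.

## 2 Preliminaries

We write $\|\cdot\|$ for Euclidean norms and $\mathbb B$ for the closed unit ball of $\mathbb R^N$. The letters $C,c$ denote positive absolute constants, and $\sigma$ is uniformly distributed on $\{\pm1\}^N$. A *dictionary* is a matrix $D\in\mathbb R^{N\times p}$ whose columns, the *atoms*, are unit vectors. We put

$$\Delta_D:=\{D\theta:\|\theta\|_1\le1\}.$$

### 2.1 Euclidean Jordan algebras

Let $\mathcal V$ be a Euclidean Jordan algebra with identity $e$ and cone of squares $\mathcal V_+$. We use the inner product $\langle u,v\rangle=\operatorname{tr}(u\circ v)$ and write $u\preceq v$ if $v-u\in\mathcal V_+$. The following facts are standard [7, 11].

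- The cone $\mathcal V_+$ is self-dual. If $u\in\mathcal V_+$, then $\|u\|\le\operatorname{tr}u$ and $u\preceq(\operatorname{tr}u)e$.
- For $u\in\operatorname{int}\mathcal V_+$, the quadratic representation $\mathcal Q(u^{1/2})$ is a self-adjoint automorphism of $\mathcal V_+$. It maps $e$ to $u$, and its inverse is $\mathcal Q(u^{-1/2})$. Moreover, $\nabla\log\det u=u^{-1}$.
- Every face of $\mathcal V_+$ is the cone of squares of a Peirce subalgebra $V(q,1)$, where $q$ is an idempotent. The rank of this subalgebra is at most that of $\mathcal V$.

Our first lemma is a rescaling in the spirit of [4].

**Lemma 2.1** *Let $\mathcal V$ have rank at most $k$, and let $P\subset\mathcal V_+$ be a compact convex set that meets $\operatorname{int}\mathcal V_+$. Then there is $\alpha\in P\cap\operatorname{int}\mathcal V_+$ such that $u\preceq k\alpha$ for all $u\in P$.*

**Proof.** Let $\alpha$ maximize $\det$ on $P$. Optimality gives $\langle\alpha^{-1},u-\alpha\rangle\le0$ for $u\in P$. Hence $\operatorname{tr}(\mathcal Q(\alpha^{-1/2})u)=\langle\alpha^{-1},u\rangle\le k$, and so $\mathcal Q(\alpha^{-1/2})u\preceq ke$. Now apply $\mathcal Q(\alpha^{1/2})$. $\square$

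### 2.2 Lifts and Gaussian width

**Definition 2.2** *A closed convex cone has order at most $k$ if it is the cone of squares of a Euclidean Jordan algebra of rank at most $k$, or if its dimension is at most $k$. A set $K$ has a $(k,R)$-lift if*

$$K=\pi(Z),\qquad Z=\mathcal L\cap(C_1\times\cdots\times C_R),$$

*where $\pi$ is an affine map, $\mathcal L$ is an affine subspace and each $C_i$ has order at most $k$. A function has a $(k,R)$-lift if its epigraph has one. For a set in $\mathbb R^N$ or a function on $\mathbb R^N$, the size of the lift is $S:=\sum_i\min\{\dim C_i,N\}\le RN$.*

Linear inequalities and free variables have order 1. Lorentz cones of every dimension have order at most 2, and exponential and power cones have order at most 3. So the case $k\le3$ includes the penalties $\|\Omega u\|_1$, total variation, overlapping group norms and entropies. It also includes input convex neural networks [1] of any depth, because each neuron contributes a slice of a three-dimensional cone.

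For a nonempty bounded set $K\subset\mathbb R^N$, let $h_K(y):=\sup_{u\in K}\langle y,u\rangle$. The *Gaussian width* of $K$ is $w(K):=\mathbb E\,h_K(g)$, where $g$ is a standard Gaussian vector. We need the factorization theorem of [10, 26] in the following form.

**Lemma 2.3** *Let $K$ be nonempty and bounded, with a $(k,R)$-lift of size $S$. The cones $C_i$ can be replaced, without increasing $k$, $R$ or $S$, so that the following holds. For each $y\in\mathbb R^N$ there are elements $a_i(y)$ of the dual cones $C_i^*\subset\operatorname{span}C_i$ with*

$$h_K(y)-\langle y,\pi z\rangle=\sum_{i=1}^R\langle a_i(y),z_i\rangle\qquad\text{for all } z\in Z. \tag{2}$$

**Proof.** Take $z^\circ$ in the relative interior of $Z$, and replace $C_i$ by its smallest face containing $z_i^\circ$. Every point of $Z$ is an endpoint of a segment in $Z$ that has $z^\circ$ in its relative interior. Hence $Z$ does not change. The orders and dimensions of the cones do not increase.

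Within the span of the new product cone, $z^\circ$ is strictly feasible. The left side of (2) is an affine function of $z$ with infimum zero on $Z$. By conic duality [3], the dual of this minimization problem has an optimal solution and there is no duality gap. The slack of that solution is the required $(a_1(y),\dots,a_R(y))$. $\square$

We use two published results on a standard Gaussian matrix $A\in\mathbb R^{m\times N}$. The first is Gordon's min-max inequality [9], in the form given in [23]. For a compact set $T\subset\mathbb R^N$ and independent standard Gaussian vectors $g\in\mathbb R^N$ and $g'\in\mathbb R^m$,

$$\mathbb P\Big(\min_{\|y\|=1}\max_{v\in T}\langle Av,y\rangle<0\Big)\le2\,\mathbb P\Big(\min_{\|y\|=1}\max_{v\in T}\{\langle g,v\rangle+\|v\|\langle g',y\rangle\}\le0\Big). \tag{3}$$

The second is the matrix deviation inequality [16]. For bounded $T$ and $t\ge0$, with probability at least $1-2\exp(-t^2)$,

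$$\sup_{v\in T}\big|\,\|Av\|-\sqrt m\,\|v\|\,\big|\le C\Big(w(T)+t\sup_{v\in T}\|v\|\Big). \tag{4}$$

### 2.3 An entropy inequality

For $\mathcal V=\mathbb R$, the next lemma is a form of the level-one inequality, whose proof by entropy appears in [12]. Related inequalities for matrix-valued functions are given in [2]. What matters here is that the bound is linear in the rank and does not involve $\dim\mathcal V$.

**Lemma 2.4** *Let $\mathcal V$ have rank at most $k$. Let $a:\{\pm1\}^N\to\operatorname{int}\mathcal V_+$ satisfy $\mathbb E\,a=e$ and $a(\sigma)\preceq\gamma(\sigma)e$ for a real function $\gamma$. Then*

$$\sum_{j=1}^N\|\mathbb E[\sigma_ja]\|^2\le2k\log\mathbb E\gamma^2 .$$

**Proof.** On $\operatorname{int}\mathcal V_+$ define $H(u):=\sum_i\lambda_i\log\lambda_i$, where the $\lambda_i$ are the eigenvalues of $u$. Let $v=\sum_{i\le l}v_{il}$ be the Peirce decomposition of $v\in\mathcal V$ with respect to a Jordan frame of $u$. The derivative formulas for spectral functions and Löwner operators [21] give

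$$H''(u)[v,v]=\sum_{i\le l}\frac{\log\lambda_i-\log\lambda_l}{\lambda_i-\lambda_l}\,\|v_{il}\|^2,$$

where the quotient means $1/\lambda_i$ if $\lambda_i=\lambda_l$.

Put $\mu_{il}:=(\lambda_i+\lambda_l)/2$. The logarithmic mean is at most the arithmetic mean, so each quotient is at least $1/\mu_{il}$. For any $\xi\in\mathcal V$ we have

$$\|v_{il}\|^2/\mu_{il}\ge2\langle\xi_{il},v_{il}\rangle-\mu_{il}\|\xi_{il}\|^2 .$$

Since $u\circ\xi_{il}=\mu_{il}\xi_{il}$, summation yields $H''(u)[v,v]\ge2\langle\xi,v\rangle-\langle u,\xi^2\rangle$. This lower bound is affine in $u$. Hence, whenever $u\pm v\in\operatorname{int}\mathcal V_+$,

$$\begin{aligned}H(u+v)+H(u-v)-2H(u)&=\int_0^1(1-t)\big(H''(u+tv)+H''(u-tv)\big)[v,v]\,dt\\&\ge2\langle\xi,v\rangle-\langle u,\xi^2\rangle .\end{aligned} \tag{5}$$

Let $u_j:=\mathbb E[a\mid\sigma_1,\dots,\sigma_j]$. Then $u_j=u_{j-1}+\sigma_jv_j$, where $v_j$ depends only on $\sigma_1,\dots,\sigma_{j-1}$. Put $\xi_j:=\mathbb E\,v_j=\mathbb E[\sigma_ja]$. Apply (5) to $u_{j-1},v_j,\xi_j$ and take expectations. As $\mathbb E\,u_{j-1}=e$, we obtain

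$$2\,\mathbb EH(u_j)-2\,\mathbb EH(u_{j-1})\ge2\|\xi_j\|^2-\langle e,\xi_j^2\rangle=\|\xi_j\|^2 .$$

Summing over $j$ and using $H(e)=0$ gives $\sum_j\|\xi_j\|^2\le2\,\mathbb EH(a)$.

Finally, let $r$ be the rank of $\mathcal V$. The function $\operatorname{tr}a/r$ is a probability density bounded by $\gamma$. By Jensen's inequality,

$$\mathbb EH(a)\le\mathbb E[\operatorname{tr}a\cdot\log\gamma]\le r\log\mathbb E[\gamma\operatorname{tr}a/r]\le r\log\mathbb E\gamma^2 .$$

The lemma follows because $r\le k$ and $\mathbb E\gamma^2\ge1$. $\square$

## 3 Necessary Conditions for Recovery

We first show that a set with a small lift and a small width is compressible. We then show that all signals recovered by a regularizer lie near one such set.

### 3.1 Dictionaries from lifts

**Theorem 3.1** *Let $K\subset\mathbb R^N$ be nonempty and bounded, with a $(k,R)$-lift of size $S$. Then there is a dictionary $D$ with at most $S$ atoms such that*

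$$K-K\subset11\sqrt{k\log(4kR)}\;w(K)\,\Delta_D .$$

**Proof.** Put

$$\beta:=\mathbb E\,h_K(\sigma),\qquad W(\sigma):=h_K(\sigma)+h_K(-\sigma),\qquad\Lambda:=\log(4kR).$$

Writing $g_j=\sigma_j|g_j|$ and applying Jensen's inequality gives $\beta\le\sqrt{\pi/2}\,w(K)$. If $\beta=0$, then $K$ is a single point, so we assume $\beta>0$.

The function $W$ is a seminorm with mean $2\beta$. The Khintchine–Kahane inequality with its best constant [15] states that $\mathbb EW^2\le2(\mathbb EW)^2$. Thus $\gamma:=1+kRW/\beta$ satisfies $(\mathbb E\gamma^2)^{1/2}\le1+\sqrt8\,kR\le4kR$, that is,

$$\log\mathbb E\gamma^2\le2\Lambda . \tag{6}$$

Take $a_i(\sigma)$ from Lemma 2.3. When $W(\sigma)=0$, the left side of (2) vanishes on $Z$, and we choose all $a_i(\sigma)=0$. The terms on the right of (2) are nonnegative, so

$$0\le\langle a_i(\sigma),z_i\rangle\le W(\sigma)\qquad\text{for all } z\in Z. \tag{7}$$

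Define

$$v_i(z):=\mathbb E\big[\langle a_i(\sigma),z_i\rangle\,\sigma\big]\in\mathbb R^N,\qquad t_i(z):=\mathbb E\langle a_i(\sigma),z_i\rangle+\beta/R .$$

Average (2) over $y=\sigma$, once as it stands and once after multiplying by $\sigma$. With $x_K:=\mathbb E[h_K(\sigma)\sigma]$, this gives

$$\sum_it_i(z)=2\beta,\qquad\pi z=x_K-\sum_iv_i(z)\qquad\text{for all } z\in Z. \tag{8}$$

We claim that for each $i$ there is a dictionary $D_i$ with at most $\min\{\dim C_i,N\}$ atoms such that

$$v_i(z)\in2\sqrt{k\Lambda}\;t_i(z)\,\Delta_{D_i}\qquad\text{for all } z\in Z. \tag{9}$$

Let $D$ consist of all these atoms. Then (8) and (9) give $K\subset x_K+4\beta\sqrt{k\Lambda}\,\Delta_D$, and the theorem follows from $8\sqrt{\pi/2}<11$. It remains to prove the claim.

*Case 1: $\dim C_i\le k$.* The vector $v_i(z)$ is linear in $z_i$, so it lies in a fixed subspace of dimension at most $\min\{\dim C_i,N\}$. Let $D_i$ be an orthonormal basis of this subspace.

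Fix $z\in Z$. The scalar function $(\langle a_i(\sigma),z_i\rangle+\beta/R)/t_i(z)$ is positive and has mean one. By (7) and $t_i(z)\ge\beta/R$, it is at most $\gamma$. Lemma 2.4 for $\mathcal V=\mathbb R$ and (6) give $\|v_i(z)\|\le2\sqrt\Lambda\,t_i(z)$. Since $D_i$ has at most $k$ atoms, (9) follows from the Cauchy–Schwarz inequality.

*Case 2: $C_i$ is the cone of squares of an algebra of rank at most $k$.* If $a_i$ vanishes identically, there is nothing to prove. Otherwise, the smallest face of $C_i$ containing $\mathbb E\,a_i$ is the cone $\mathcal V_+$ of a nonzero subalgebra $\mathcal V$. It contains every $a_i(\sigma)$ and has $\mathbb E\,a_i$ in its interior. We work in $\mathcal V$ from now on. Let $z_i'$ be the orthogonal projection of $z_i$ onto $\mathcal V$. By self-duality, $z_i'\in\mathcal V_+$.

The polytope $P:=\operatorname{conv}\{a_i(\sigma)/W(\sigma):W(\sigma)>0\}$ contains the interior point $\mathbb E\,a_i/(2\beta)$ of $\mathcal V_+$. Lemma 2.1 and (7) therefore provide $\alpha\in\operatorname{int}\mathcal V_+$ with

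$$a_i(\sigma)\preceq kW(\sigma)\alpha\ \text{ for all }\sigma,\qquad\langle\alpha,z_i'\rangle\le1\ \text{ for all }z\in Z.$$

Set

$$\bar a:=\mathbb E\,a_i+\tfrac\beta R\alpha,\qquad\tilde a(\sigma):=\mathcal Q(\bar a^{-1/2})\big(a_i(\sigma)+\tfrac\beta R\alpha\big),\qquad\tilde z:=\mathcal Q(\bar a^{1/2})z_i' .$$

Then $\tilde a(\sigma)\in\operatorname{int}\mathcal V_+$ and $\mathbb E\,\tilde a=e$. Also $a_i(\sigma)+\frac\beta R\alpha\preceq\gamma(\sigma)\frac\beta R\alpha\preceq\gamma(\sigma)\bar a$, so $\tilde a(\sigma)\preceq\gamma(\sigma)e$.

Consider the linear map

$$\Psi:\mathcal V\to\mathbb R^N,\qquad\Psi u:=\big(\langle\mathbb E[\sigma_j\tilde a],u\rangle\big)_{j=1}^N,$$

which does not depend on $z$. By Lemma 2.4 and (6), its Hilbert–Schmidt norm is at most $2\sqrt{k\Lambda}$. Furthermore, $v_i(z)=\Psi\tilde z$, and

$$\|\tilde z\|\le\operatorname{tr}\tilde z=\langle\bar a,z_i'\rangle\le t_i(z).$$

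Take a singular value decomposition $\Psi=\sum_ls_l\langle u_l,\cdot\rangle d_l$ with all $s_l>0$, and let $D_i$ consist of the vectors $d_l$. The coefficients of $v_i(z)$ in $D_i$ satisfy

$$\sum_ls_l|\langle u_l,\tilde z\rangle|\le\Big(\sum_ls_l^2\Big)^{1/2}\|\tilde z\|\le2\sqrt{k\Lambda}\;t_i(z).$$

This proves (9). $\square$

For a linear program, each inequality contributes at most one atom. Its direction is the covariance between a random objective and the optimal multiplier of that inequality.

### 3.2 Recoverable signals

From now on, $f$ is a proper closed convex function on $\mathbb R^N$ with a $(k,R)$-lift of size $S$, and $k\ge2$.

Let $0\le\varepsilon\le1$. We say that (1) *succeeds* if it attains a finite minimum and all its minimizers lie within $\varepsilon$ of $x$. We call $x\in\mathbb B$ *$(m,\varepsilon)$-recoverable* if, with outer probability greater than $2\exp(-2m)$, there is a loss for which (1) succeeds. This requirement is weak. The loss may depend on $A$ and $x$, and a success probability of $1/2$ is always enough.

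**Lemma 3.2** *For every $\mu\ge1$ there is a set $K\subset2\mathbb B$ with the following properties.*

*(i) Either $K$ is empty, or $w(K)\le12\sqrt\mu$ and $K$ has a $(k,R+1)$-lift of size at most $S+N$.*

*(ii) If $m\le\mu$ and $x$ is $(m,\varepsilon)$-recoverable, then $x\in K+\varepsilon\mathbb B$.*

**Proof.** For $\tau\in\mathbb R$, let $K_\tau:=\{u\in2\mathbb B:f(u)\le\tau\}$. This set is compact and convex. We obtain a lift of $K_\tau$, or of $\operatorname{dom}f\cap2\mathbb B$, by adding one Lorentz cone to the lift of $f$. Define

$$\tau^*:=\inf\{\tau:K_\tau\ne\emptyset,\ w(K_\tau)>12\sqrt\mu\}.$$

Since $f$ is bounded below on $2\mathbb B$, we have $\tau^*>-\infty$. Note also that when (1) succeeds, its minimizers lie in $\operatorname{dom}f\cap2\mathbb B$.

*Case 1: $\tau^*=\infty$.* Take $K:=\operatorname{dom}f\cap2\mathbb B$. Monotone convergence gives (i), and the preceding remark gives (ii).

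*Case 2: $\tau^*<\infty$.* As $\tau\downarrow\tau^*$, the nonempty compact sets $K_\tau$ decrease to $K_{\tau^*}$. Hence $K_{\tau^*}\neq\emptyset$ and $w(K_{\tau^*})\ge12\sqrt\mu$. We choose $K$ as follows.

(a) Suppose that $f<\tau^*$ at some point of $2\mathbb B$. By convexity, $K_{\tau^*}$ is the closure of $\bigcup_{\tau<\tau^*}K_\tau$, so its width equals $12\sqrt\mu$. Take $K:=K_{\tau^*}$.

(b) Suppose that $f\ge\tau^*$ on $2\mathbb B$. Shrink $K_{\tau^*}$ homothetically toward one of its points until its width is $12\sqrt\mu$, and call the result $K$.

In both cases $K$ is a compact convex subset of $K_{\tau^*}$ of width $12\sqrt\mu$, and (i) holds.

Fix $x\in\mathbb B$ and $m\le\mu$, and put $T:=K-x\subset3\mathbb B$. If $0\notin AT$, then strict separation shows that the event on the left of (3) occurs. Hence

$$\mathbb P(Ax\notin AK)\le2\,\mathbb P\big(h_T(g)-3\|g'\|\le0\big).$$

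The function $h_T(g)-3\|g'\|$ is $3\sqrt2$-Lipschitz in $(g,g')$ and has mean at least $9\sqrt m$. Gaussian concentration gives

$$\mathbb P(Ax\notin AK)\le2\exp(-81m/36)\le2\exp(-2m).$$

Now let $x$ be $(m,\varepsilon)$-recoverable. Then there is a matrix $A$ for which (1) succeeds with some loss, and for which $Au^+=Ax$ for some $u^+\in K$. The objective value at $u^+$ is $f(u^+)\le\tau^*$. So any minimizer $\hat u$ has $f(\hat u)\le\tau^*$ and belongs to $K_{\tau^*}$.

In case (a), $\hat u$ is a point of $K$ within $\varepsilon$ of $x$. In case (b), the optimal value is at least $f(\hat u)\ge\tau^*$. Then $u^+$ is also a minimizer, and so $\|u^+-x\|\le\varepsilon$. $\square$

### 3.3 Compressibility

We can now prove the main result.

**Theorem 3.3** *Let $f$ be a proper closed convex function on $\mathbb R^N$ with a $(k,R)$-lift of size $S$, where $k\ge2$. There is a dictionary $D$ with*

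$$p\le(S+N+1)\log_2(8N)$$

*atoms such that the following holds for all $m\ge1$ and $\varepsilon\in[0,1]$. Every $(m,\varepsilon)$-recoverable signal $x\in\mathbb B$ satisfies*

$$x\in\rho\,\Delta_D+\varepsilon\mathbb B, \tag{10}$$

*where $\rho=190\sqrt{mk\log(8kR)}$. In particular, for every $\delta>0$, the signal $x$ is within $\varepsilon+\delta$ of a linear combination of at most $\lceil\rho^2/\delta^2\rceil$ atoms.*

**Proof.** Apply Lemma 3.2 with $\mu=1,2,4,\dots,2^{\lceil\log_2N\rceil}$. For each nonempty set $K$ obtained in this way, take the at most $S+N$ atoms given by Theorem 3.1. Also fix a point $u_0\in K$, and add the atom $u_0/\|u_0\|$ if $u_0\ne0$. Let $D$ consist of all these atoms and the standard basis of $\mathbb R^N$. There are at most $\log_2(4N)$ values of $\mu$, which gives the bound on $p$.

If $m>N$, then (10) follows from $\|x\|_1\le\sqrt N$. Otherwise, choose $\mu$ with $m\le\mu<2m$. The corresponding set satisfies

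$$K\subset u_0+(K-K)\subset\Big(2+132\sqrt{2mk\log(4k(R+1))}\Big)\Delta_D\subset\rho\,\Delta_D .$$

Thus (10) follows from Lemma 3.2 (ii).

The last assertion is Maurey's sampling argument. A point of $\rho\Delta_D$ is the mean of a random vector with values in $\{\pm\rho d:d\text{ an atom}\}$. The average of $s$ independent copies has mean square error at most $\rho^2/s$. $\square$

For example, let $f(u)=\|\Omega u\|_1$, where $\Omega$ is any matrix with $q$ rows, or let $f$ be an input convex network with $q$ neurons. Then $D$ has $O((q+N)\log 2N)$ atoms, and $\rho^2=O(m\log(q+N))$.

## 4 Stable Recovery by Basis Pursuit

The inclusion (10) is also sufficient for recovery. This direction is a standard argument; see [25].

**Theorem 4.1** *Let $D$ be a dictionary with $p$ atoms, and let $x\in\rho\Delta_D+\varepsilon\mathbb B$. Let $A'\in\mathbb R^{m'\times N}$ be standard Gaussian, and let $\|b-A'x\|\le\nu\sqrt{m'}$. With probability at least $1-\frac1{8p}-\exp(-m'/2)$, the program*

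$$\min\ \|\theta\|_1\quad\text{s.t.}\quad\|A'D\theta-b\|\le(2\varepsilon+\nu)\sqrt{m'} \tag{11}$$

*is feasible, and each of its solutions $\hat\theta$ satisfies*

$$\|D\hat\theta-x\|\le5\varepsilon+2\nu+C\rho\sqrt{\log(2p)/m'} .$$

*In particular, let $f$ and $D$ be as in Theorem 3.3, and let $x$ be $(m,\varepsilon)$-recoverable. Then the error is at most $5\varepsilon+2\nu+\delta$ whenever*

$$m'\ge C\,\delta^{-2}\,mk\log^2(kRN).$$

**Proof.** Write $x=D\theta_0+y$ with $\|\theta_0\|_1\le\rho$ and $\|y\|\le\varepsilon$. With probability at least $1-\exp(-m'/2)$ we have $\|A'y\|\le2\varepsilon\sqrt{m'}$, and then $\theta_0$ is feasible for (11). Consequently, $v:=D(\hat\theta-\theta_0)$ lies in $T:=2\rho\Delta_D$ and satisfies $\|A'v\|\le(4\varepsilon+2\nu)\sqrt{m'}$.

We have $w(T)\le2\rho\sqrt{2\log(2p)}$ and $T\subset2\rho\mathbb B$. Apply (4) with $t^2=\log(16p)$. With probability at least $1-\frac1{8p}$, it gives

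$$\|v\|\le4\varepsilon+2\nu+C\rho\sqrt{\log(2p)/m'} .$$

Adding $\|y\|\le\varepsilon$ proves the error bound. The last statement follows by inserting the values of $\rho$ and $p$ from Theorem 3.3. $\square$

For $\varepsilon=0$, the event used in this proof does not depend on $x$. The guarantee for basis pursuit is then uniform over all recoverable signals and tolerates noise, although neither property was assumed for $f$.

**Corollary 4.2** *For $N\ge2$, let $X_N$ be a subset of the unit ball of $\mathbb R^N$, and let $m_N\ge1$. The following statements are equivalent, where all implied polynomials may depend on $\varepsilon$.*

*(i) For each fixed $\varepsilon\in(0,1]$, there are regularizers with $(\operatorname{polylog}N,\operatorname{poly}N)$-lifts, and losses, such that (1) recovers each $x\in X_N$ to within $\varepsilon$, with probability at least $1/2$, from $m_N\operatorname{polylog}N$ Gaussian measurements.*

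*(ii) For each fixed $\varepsilon\in(0,1]$, there are dictionaries with $\operatorname{poly}N$ atoms such that $X_N\subset\rho\Delta_D+\varepsilon\mathbb B$ with $\rho^2\le m_N\operatorname{polylog}N$.*

*(iii) Statement (i) holds for programs of the form (11) with $\operatorname{poly}N$ atoms.*

**Proof.** Theorem 3.3 shows that (i) implies (ii). Theorem 4.1, applied with $\nu=0$ and with $\varepsilon/6$ in place of $\varepsilon$, shows that (ii) implies (iii). Finally, noiseless (11) is the instance of (1) in which $f(u)=\min\{\|\theta\|_1:D\theta=u\}$ and $\ell$ is the indicator function of a ball. This $f$ has a $(1,2p+1)$-lift, so (iii) implies (i). $\square$

The reduction to basis pursuit loses a factor $k$ and gives only approximate recovery. One family of examples shows that both restrictions are needed. Let $\mathbb S^n$ be the space of symmetric $n\times n$ matrices, where $n\ge2$. For $0<\eta\le1$, consider the signals

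$$x(t):=\tfrac12\big(t,\ \eta\,tt^T\big)\in\mathbb R^n\times\mathbb S^n,\qquad\|t\|=1 .$$

Here $N=n(n+3)/2$.

**Proposition 4.3** *Let $h$ divide $n$.*

*(i) There is a regularizer with a $(2h+1,n^2+1)$-lift for which all $x(t)$ are $(m,0)$-recoverable whenever $m\ge C(n+\eta^2n^2\log(2n)/h)$.*

*(ii) Let $\eta=1$, and let $D$ have $p$ atoms. If all $x(t)$ lie in $\rho\Delta_D+\frac18\mathbb B$, then $\rho\ge cn/\log(8p)$.*

*(iii) Let $D$ be any finite dictionary. Suppose that for each $t$ there is a matrix $A'$ with $m'$ rows such that $\min\{\|\theta\|_1:A'D\theta=A'x(t)\}$ is feasible and all its solutions satisfy $D\theta=x(t)$. Then $m'\ge N$.*

**Proof.** (i) Partition $\{1,\dots,n\}$ into blocks of size $h$. Let $f$ be the indicator function of

$$K:=\Big\{\tfrac12(t,\eta Y):\ \operatorname{tr}Y=1,\ (Y-tt^T)_{I\cup J}\succeq0\ \text{ for all blocks }I,J\Big\},$$

where the subscript denotes a principal submatrix. By Schur complements, each constraint is a linear matrix inequality of order at most $2h+1$. This gives the required lift. The set $K$ is compact and contains every $x(t)$.

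Let $x=x(t_0)$ and $u=\frac12(t,\eta Y)\in K$. Put $E:=Y-tt^T$ and $d:=\|t-t_0\|$, so that $d\le2\|u-x\|$. We have $0\le\operatorname{tr}E=1-\|t\|^2\le2d$. The semidefinite constraints give $\|E_{IJ}\|_*\le\frac12(\operatorname{tr}E_{II}+\operatorname{tr}E_{JJ})$, where $\|\cdot\|_*$ is the nuclear norm. Therefore

$$\sum_{I,J}\|E_{IJ}\|_*\le\frac{2nd}h,\qquad\|tt^T-t_0t_0^T\|_*\le2d .$$

For a standard Gaussian element $(g,G)$ of $\mathbb R^n\times\mathbb S^n$, it follows that

$$\langle(g,G),u-x\rangle\le\|u-x\|\Big(\|g\|+2\eta\|G\|_{\rm op}+\frac{2\eta n}h\max_{I,J}\|G_{IJ}\|_{\rm op}\Big).$$

The standard bounds are $\mathbb E\|G\|_{\rm op}\le C\sqrt n$ and $\mathbb E\max_{I,J}\|G_{IJ}\|_{\rm op}\le C\sqrt{h\log(2n)}$. Hence the set $T:=\{(u-x)/\|u-x\|:u\in K,\ u\ne x\}$ satisfies

$$w(T)^2\le C\big(n+\eta^2n^2\log(2n)/h\big).$$

For $m$ as stated, (4) with deviation parameter 2 shows that $\ker A$ misses $T$ with probability greater than $1/2$. In that event, $x$ is the only point $u\in K$ with $Au=Ax$.

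(ii) Let $t$ be uniform on $\{\pm n^{-1/2}\}^n$, and let $y:=(0,tt^T-I_n/n)$. Then $\|y\|\le1$ and $\langle y,x(t)\rangle\ge1/4$. If $d_1,\dots,d_p$ are the atoms, the hypothesis gives

$$\rho\max_l|\langle y,d_l\rangle|\ge1/8 .$$

Each $\langle y,d_l\rangle$ is a polynomial of degree two in independent signs, with $L^2$-norm at most $\sqrt2/n$. Bonami's inequality [17] bounds the $L^q$-norm of such a polynomial by $q-1$ times its $L^2$-norm, for $q\ge2$. Taking $q=\log(8p)$, we obtain

$$\mathbb E\max_l|\langle y,d_l\rangle|\le p^{1/q}\,q\sqrt2/n\le C\log(8p)/n .$$

This proves (ii).

(iii) The linear program has a basic optimal solution with at most $m'$ nonzero entries. So the vectors $x(t)$ lie in a finite union of subspaces of dimension at most $m'$. One of these subspaces contains $x(t)$ for a set of $t$ of positive measure on the sphere. By analyticity, it contains every $x(t)$. The vectors $x(t)\pm x(-t)$ span $\mathbb R^n\times\mathbb S^n$, and hence $m'\ge N$. $\square$

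Take $\eta=1$, $k=2h+1$ and the smallest $m$ allowed in (i). Then (ii) forces

$$\rho^2\ge\frac{c\,mk}{\log(2n)\log^2(8p)}$$

for every dictionary with $p$ atoms. So the radius in Theorem 3.3 is optimal up to logarithmic factors among dictionaries of polynomial size.

Now take $h=1$ and $\eta=n^{-1/2}$. Cones of order three then recover the signals exactly from $O(\sqrt N\log N)$ measurements. By (iii), exact recovery by basis pursuit needs $N$ measurements for every finite dictionary.

## 5 Concluding remarks

We have shown that a signal recovered from Gaussian measurements by a regularizer with few cones of small Jordan rank is compressible in a small dictionary, which depends only on the regularizer. Among symmetric cone regularizers of polynomial size, a polynomial advantage over basis pursuit at constant accuracy therefore requires a simple factor of polynomially large rank. Auxiliary variables and high-dimensional Lorentz cones cannot supply it.

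The results give no information once $k\ge N/m$. They do not cover other measurement ensembles or regularizers that depend on the measurement matrix, and we have not analyzed the cost of computing the dictionary. We also do not know whether the factor $\delta^{-2}$ or the logarithms can be improved. In particular, is every polytope with a linear lift of size $R$ contained in a polytope with $R^{O(1)}$ vertices whose Gaussian width is larger by only a constant factor?
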